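# The Price of Clipping: Tight Limits on Minibatch Objectives for Matching Specialist Models

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoMixAlign (AMA) trains a generalist model to match one specialist per task. A task's mean excess loss, clipped at zero, has no unbiased minibatch estimate, so AMA clips every example instead. We determine what this substitution costs and how much of the cost is avoidable. We study log-linear DPO with bounded margins, and continuous losses on batches of $b$ independent examples that share three properties with AMA's loss: they vanish when no example is worse than under the specialist, and their expectation is monotone and convex.

The worst-case error of an exact minimizer is $\Theta(1)$ for AMA. The best achievable error is $\Theta(b^{-1/2})$ for convex batch losses, $\Theta(\log b/b)$ for nonnegative ones, and $\Theta((\log b/b)^2)$ in general. The lower bounds hold with two tasks, two parameters, and a model that matches both specialists. Improving on $b^{-1/2}$ by a power of $b$ requires a batch loss whose dynamic range is exponential in a power of $b$. With exactly trained specialists and an optimal excess loss of at most $\delta\le 1/(64b^2)$, AMA's worst-case excess loss is $\Theta(\sqrt\delta)$, and that of every loss in the class is $\Omega(\sqrt\delta/b)$.

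## 1 Introduction

A language model is usually aligned to several tasks at once, and each task has its own attainable loss. AutoMixAlign (Corrado et al., 2025) measures these losses by training one specialist per task with DPO (Rafailov et al., 2023). It then seeks a generalist whose mean loss on every task is no larger than the specialist's. Beating a specialist earns no credit, which is meant to prevent overfitting.

This goal places a clip outside an average, so minibatch estimates of it are biased. AMA moves the clip inside the average. The new objective has unbiased estimates, preserves convexity, and stops training on a task once the specialist is matched on every example. However, it has different minimizers, and a convergence guarantee for it does not say how good they are. We therefore ask: *how close to the original goal can any objective with these properties come?*

A natural repair is to clip the mean of a batch of $b$ examples. Its bias is $O(b^{-1/2})$ by a standard argument (Hu et al., 2020; Levy et al., 2020), and we know of no better earlier bound. One might expect this to be optimal, since $b$ examples determine a mean only to that accuracy. It is optimal among convex batch losses, but other batch losses do much better while keeping the expected objective convex.

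Our results concern log-linear DPO with margins in $[-1,1]$ and the batch losses of Definition 3.1:

1. We find the optimal worst-case error up to constants. It is $b^{-1/2}$ for convex batch losses, $\log b/b$ for nonnegative ones, and $(\log b/b)^2$ in general. AMA's error does not decrease with $b$.
2. We determine the trade-off between error and the dynamic range of the batch loss, up to a factor $\log^2 b$. When the range is polynomial in $b$, clipping the batch mean is optimal up to logarithms.
3. We show that exactly trained specialists do not remove the cost. For fixed $b$, an optimal excess loss of at most $\delta$ can become $\Omega(\sqrt\delta)$ as $\delta\to0$.

## 2 The Setup

For a log-linear policy, the DPO loss of a preference pair is
$$\mathcal L(\theta,z)=\ell(\langle\theta,z\rangle),\qquad \ell(u)=\log(1+e^{-u}).$$
Here $z$ is the scaled difference between the features of the two responses, and $\theta=0$ is the reference policy.

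An *instance* consists of a compact convex set $\Theta\ni0$, finitely supported distributions $\mathcal D_1,\dots,\mathcal D_k$ of examples, and specialists $\theta_1,\dots,\theta_k\in\Theta$. We assume that all margins $\langle\theta,z\rangle$ lie in $[-1,1]$. Specialists may be arbitrary, which allows for early stopping. They are *exact* if each minimizes its task's mean loss over $\Theta$.

The excess loss on task $i$ is the random variable
$$X_i(\theta)=\mathcal L(\theta,z)-\mathcal L(\theta_i,z),\qquad z\sim\mathcal D_i .$$
It lies in $[-1,1]$ because $\ell(-1)-\ell(1)=1$. Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, coordinatewise for vectors. The goal, problem (3) of Corrado et al., is to minimize
$$R(\theta)=\max_i\,(\mathbb E X_i(\theta))^+ .$$
Let $\theta^*$ be a minimizer and $R^*=R(\theta^*)$. Thus $R^*=0$ means that one model matches every specialist. AMA instead minimizes $\max_i\mathbb E[X_i(\theta)^+]$, which is their problem (4).

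All random variables below have finite support. Logarithms are natural and implied constants are absolute.

## 3 Minibatch Objectives for Matching Specialists

We first define the class of objectives, then construct two new members, and finally state our bounds.

### 3.1 Deriving the Class of Objectives

A *batch loss* is a continuous function $\phi:[-1,1]^b\to\mathbb R$, applied to the excess losses of $b$ independent examples from one task. For independent copies $X^{(1)},\dots,X^{(b)}$ of $X$, put
$$\Phi(X)=\mathbb E\,\phi(X^{(1)},\dots,X^{(b)}),\qquad J_\phi(\theta)=\max_i\Phi(X_i(\theta)).$$
For a number $y$, we write $\Phi(y)$ for the value at the constant variable $y$. One batch gives an unbiased estimate of each task's term in $J_\phi$.

**Definition 3.1.** A batch loss is *admissible* if it has the following properties.

- **Stopping:** $\phi(x)=0$ whenever all $x_j\le0$.
- **Monotonicity:** $\Phi(X)\le\Phi(Y)$ whenever $X\le Y$.
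- **Convexity in expectation:** $\Phi(\lambda X+(1-\lambda)Y)\le\lambda\Phi(X)+(1-\lambda)\Phi(Y)$ for all jointly distributed $X,Y$ and $\lambda\in[0,1]$.

Stopping is the stated purpose of AMA's clipping. The other two properties make $J_\phi$ convex in $\theta$. The target $(\mathbb EX)^+$ is also monotone, convex and zero for $X\le0$, but it is not the expectation of any batch loss.

AMA uses $\phi_{\rm AMA}(x)=\frac1b\sum_jx_j^+$, and clipping the batch mean gives $\phi_{\rm mean}(x)=(\frac1b\sum_jx_j)^+$. Both are admissible, and both are convex functions of $x$. Every convex admissible $\phi$ is nonnegative, since it vanishes on an open set and its local minima are global.

We measure a batch loss by
$$\operatorname{err}(\phi)=\sup\,\big(R(\hat\theta)-R^*\big),$$
where the supremum is over all instances and all minimizers $\hat\theta$ of $J_\phi$.

### 3.2 The Product Loss

To have small error, $\Phi$ need not approximate $(\mathbb EX)^+$. It only has to rank models correctly. We therefore take a steep polynomial in $\mathbb EX$, subtract terms to obtain stopping, and add a bounded term to restore convexity.

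Let $b\ge4$, and let $q:\mathbb R^b\to\mathbb R$ be multi-affine, meaning affine in each coordinate. Its *diagonal* is $P(\mu)=q(\mu,\dots,\mu)$. Define
$$\phi_q(x)=q(x)-q(-x^-)-\langle\nabla q(-x^-),x^+\rangle+x_1^+x_2^+\big(8+(1-x_3^-)(1-x_4^-)+x_3^+\big).$$
The derivative $\partial_jq$ does not depend on $x_j$. Independence therefore gives $\Phi(X)=H(\mathbb EX^+,\mathbb EX^-)$, where
$$H(m,n)=P(m-n)-P(-n)-mP'(-n)+m^2\big(8+(1-n)^2\big)+m^3.\tag{1}$$

The *product loss* is $\phi_q$ with $q(x)=b^{-3}\prod_j(1+x_j)$. Its first three terms add up to
$$b^{-3}\sum_{|S|\ge2}\ \prod_{j\in S}x_j^+\prod_{j\notin S}(1-x_j^-).$$
So this loss is nonnegative and nondecreasing in each coordinate. Its gradient gives no example a negative weight.

### 3.3 The Chebyshev Loss

Steeper polynomials are available if the batch loss may be negative. Fix an integer $r$ with $18\log b\le r\le b/4$, and let $N$ be the largest odd integer with $2rN+4\le b$. Put
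$$M(\mu)=\mathbb E\operatorname{sign}(\xi_1+\dots+\xi_N),$$
where the $\xi_j$ are independent signs with mean $\mu$. This is a polynomial of degree $N$.

With $T_r$ the Chebyshev polynomial, define $P$ by
$$P^{(4)}(\mu)=T_r\big(1+2M(\mu)\big)^2,\qquad P(-1)=P'(-1)=P''(-1)=P'''(-1)=0.$$
Lemma A.5 constructs a multi-affine $q$ with this diagonal. We call $\phi_q$ the *Chebyshev loss*.

### 3.4 Theoretical Analysis

Our main result gives the best error in each of three nested classes.

**Theorem 3.2.** *For $b\ge2$, the infimum of $\operatorname{err}(\phi)$ is as follows.*

| Batch losses | Error | Order attained by |
|---|---|---|
| $\phi_{\rm AMA}$ alone | $\Theta(1)$ | |
| admissible and convex | $\Theta(b^{-1/2})$ | $\phi_{\rm mean}$ |
| admissible and nonnegative | $\Theta(\log b/b)$ | product loss, for large $b$ |
| all admissible | $\Theta((\log b/b)^2)$ | Chebyshev loss, for large $b$ |

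*Each lower bound holds on instances with two tasks, two parameters and $R^*=0$.*

The logarithms arise from a conflict between two scales. Convexity forces $\Phi$ to be small on centered variables of small amplitude. Variables of large amplitude limit how quickly $\Phi$ can grow from that small value.

The two new losses take very large values. To quantify this, define the *dynamic range* at accuracy $\epsilon$ as
$$K=\max|\phi|\,/\,\Phi(2\epsilon).$$
Scale $\phi$ so that $\max|\phi|=1$. A model that trails a specialist by $2\epsilon$ on every example then scores $1/K$ on that task. An $O(1/\sqrt T)$ optimization guarantee cannot rule out such a model until $T$ is of order $K^2$.

**Theorem 3.3.** *(a) If $b\ge2$, $\phi$ is admissible and $\operatorname{err}(\phi)<\epsilon\le1/512$, then $K$ is finite and*
$$\epsilon=\Omega\big(b^{-1/2}\log^{-3/2}(2K)\big).$$
*(b) For large $b$ and each integer $r\in[18\log b,\,b/4]$, the Chebyshev loss has $\operatorname{err}(\phi)<\epsilon$ and $\log K=O(r)$ for some $\epsilon=O(b^{-1/2}r^{-3/2}\log^2b)$.*

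Next we turn to exact specialists. Clipping each example is costly even when labels follow the Bradley–Terry model and every prompt has its own parameter.

**Example 1.** Let $0<s\le1/2$, and let $\theta=(u,v)\in[-1,1]^2$ hold the margins on two prompts, A and B. Tasks 1 and 2 use A with probability $1-s^2$, with true margins $s$ and $-s$ respectively. Otherwise they use B, with true margin $1/2$. Task 3 uses B with probability $s/2$, with true margin $0$, and otherwise has $z=0$. The specialists are $(s,\frac12)$, $(-s,\frac12)$ and $(0,0)$. Then $R^*\le s^2/6$, but AMA's objective has a unique minimizer $\hat\theta$, and $R(\hat\theta)\ge s/70$.

No admissible loss avoids this square root in the worst case. Let $W(\phi,\delta)$ be the supremum of $R(\hat\theta)$ over minimizers of $J_\phi$ on instances with exact specialists and $R^*\le\delta$.

**Theorem 3.4.** *Let $b\ge2$ and $0<\delta\le1/(64b^2)$. Then $W(\phi_{\rm AMA},\delta)=\Theta(\sqrt\delta)$. The infimum of $W(\phi,\delta)$ is $\Theta(\sqrt{\delta/b})$ over convex admissible losses, and also over nonnegative ones. Over all admissible losses, which may depend on $\delta$, it is $\Omega(\sqrt\delta/b)$ and $O(\sqrt\delta\log b/b)$.*

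All proofs are in Appendix A.

## 4 Related Work

**Worst-Task Training.** Group DRO minimizes the largest task loss (Sagawa et al., 2020). Agarwal and Zhang (2022) and Zhang et al. (2024) replace the loss by the excess loss. Carmon et al. (2021) and Soma et al. (2022) give lower bounds on the number of queries needed to solve a given minimax problem. Our bounds concern the choice of problem, and they persist with unlimited computation.

**Clipped Losses.** DoReMi clips per-token excess losses when it updates domain weights (Xie et al., 2023). AMA also clips in the model update, and its ablations support that choice. Malladi et al. (2026) show that clipping relative to a reference model can help in a stylized model of fine-tuning. We know of no earlier lower bound covering all ways to clip a batch.

**Nonlinear Functions of a Mean.** The closest work analyzes plug-in minibatch objectives (Hu et al., 2020; Levy et al., 2020), and our upper bounds for $\phi_{\rm mean}$ use that standard argument. Jacob and Thiery (2015) study when nonnegative unbiased estimators exist. Estimating a polynomial in place of a nonsmooth functional is an established method (Cai and Low, 2011; Wu and Yang, 2019). The product $\prod_j(1+x_j)$ is the wealth process used in testing by betting (Waudby-Smith and Ramdas, 2024). What is new in (1) is that it achieves stopping and convexity together.

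**Polynomial Methods.** Our lower bounds treat an expectation as a polynomial in the sampling probabilities, in the spirit of Nisan and Szegedy (1994). Complex-analytic interpolation has been applied to estimation before, for example by Moitra and Saks (2013).

## 5 Conclusion

In bounded log-linear DPO, AMA's relaxation can miss a specialist by a constant even when one model matches them all. Clipping the batch mean reduces the error to order $b^{-1/2}$, which is nearly optimal among admissible losses of polynomial dynamic range. Without a limit on the range, the optimal error is of order $(\log b/b)^2$.

## 6 Limitations

**The lower bounds concern fixed batch losses.** Group DRO on unclipped excess losses, with an extra task of loss zero, targets $R$ itself. It gives up stopping, because it can train on batches where the generalist already wins. Multilevel estimators with random batch sizes (Levy et al., 2020) are covered only with $b$ equal to their largest batch.

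**The new losses are not practical proposals.** They show that the lower bounds are tight. By Theorem 3.3, any admissible loss of comparable error has a very large range.

**The analysis is worst-case and concerns training loss.** It does not contradict the empirical benefits reported for clipping. The general lower bounds use a constrained parameter set, although Example 1 does not rely on its constraint. Theorems 3.3 and 3.4 leave logarithmic gaps.

## Impact Statement

This work is theoretical. It indicates that minimizing a clipped objective need not produce a model that matches every specialist, so important tasks such as safety should be checked directly.

## Appendix A: Theory

For $w\in\mathbb C$, define $G(w)\ge0$ by $w=\cosh(G(w)+i\vartheta)$ with $\vartheta$ real. This function is continuous, zero on $[-1,1]$ and harmonic elsewhere. For real $|w|\ge1$, it satisfies $e^{G(w)}=|w|+\sqrt{w^2-1}$. Also $G(w)\le|w|$, because $|w|^2=\sinh^2G(w)+\cos^2\vartheta$.

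### A.1 Lemmas

**Lemma A.1** (classical; see Borwein and Erdélyi, 1995; Ransford, 1995). *Let $f$ be a real polynomial of degree at most $b$.*

1. *(Markov) If $0\le f\le L$ on $[0,1]$, then $|f'|\le b^2L$ there.*
2. *(Bernstein–Walsh) For every $w\in\mathbb C$, we have $|f(w)|\le e^{bG(w)}\max_{[-1,1]}|f|$.*
3. *(Two constants) Suppose $\log|f|\le a$ on $[-\lambda,0]$ and $\log|f|\le A$ on the circle $|w|=\lambda$. Then for $0<x<\lambda$,*
$$\log|f(x)|\le(1-\omega)a+\omega A,\qquad\omega=\tfrac4\pi\arctan\sqrt{x/\lambda}.$$

Part 3 is the two-constants theorem for $f(\lambda w^2)$ on the right half of the unit disc. The arc of that half-disc has harmonic measure $\frac4\pi\arctan w$ at a real point $w$.

**Lemma A.2.** *If $\phi$ is admissible, then $\Phi\ge0$, $\Phi(tX)\le t\Phi(X)$ for $t\in[0,1]$, and $\Phi(\mathbb EX)\le\Phi(X)$. If $X$ takes two fixed values with probabilities $p$ and $1-p$, then $\Phi(X)$ is a polynomial in $p$ of degree at most $b$.*

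*Proof.* Monotonicity and stopping give $\Phi(X)\ge\Phi(-X^-)=0$. The second claim follows from convexity and $\Phi(0)=0$. By convexity, the average of $j$ independent copies of $X$ has value at most $\Phi(X)$. This value tends to $\Phi(\mathbb EX)$ as $j\to\infty$, since $\phi$ is continuous. The last claim follows by expanding the expectation. ∎

The next lemma turns a guarantee for DPO into a condition on $\Phi$.

**Lemma A.3.** *Let $\phi$ be admissible, $0<\epsilon\le1/16$ and $|X|\le1/16$. Then $\Phi(X)<\Phi(2\epsilon)$ under either of the following conditions.*

1. *$\mathbb EX\le0$, and every minimizer of $J_\phi$ has $R<\epsilon$ on every instance with two tasks, two parameters and $R^*=0$.*
2. *$\mathbb EX=0$, $\mathbb EX^2\le\delta/8$ and $W(\phi,\delta)<\epsilon$.*

*Proof.* Let $\Theta$ be the triangle with vertices $0,e_1,e_2$, and take $e_1,e_2$ as the specialists. Task 1 has $z=(\frac12,\frac12-a)$, where $a\in[-\frac12,\frac12]$ is a random variable chosen below. Task 2 has $z=(0,\frac12)$. All margins lie in $[0,1]$.

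Put $h(v)=\ell(\frac12-v)-\ell(\frac12)$. Then $h(0)=0$, and on $[-\frac12,\frac12]$ we have $\frac14\le h'\le\frac12$ and $0\le h''\le\frac14$. Write $\theta=\tau(1-w,w)$ with $\tau,w\in[0,1]$. Since $\ell$ is decreasing,
$$X_1(\theta)\ge h(wa),\qquad X_2(\theta)\ge h\big((1-w)/2\big),$$
with equality when $\tau=1$. The function $F(w)=\Phi(h(wa))$ is convex and nonnegative with $F(0)=0$, so it is nondecreasing.

Let $w_0=1-8\epsilon$. We claim that if every minimizer on this instance has $R<\epsilon$, then
$$F(w_0)<\Phi(2\epsilon).\tag{2}$$
Suppose (2) fails. At $(1-w_0,w_0)$ we have $X_2=h(4\epsilon)\le2\epsilon$, so $J_\phi=F(w_0)$ there. Every point with $w\ge w_0$ has $J_\phi\ge F(w_0)$. Hence some minimizer has $w\le w_0$. It has $R\ge h(4\epsilon)\ge\epsilon$, which proves the claim.

For part 1, take $a=h^{-1}(2X)$. This is possible because the range of $h$ contains $[-\frac18,\frac18]$. Then $R(e_2)=0$, so (2) holds. Moreover $h(w_0a)\ge2X-2\epsilon$. Therefore
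$$\Phi(X)\le\tfrac12\Phi(2X-2\epsilon)+\tfrac12\Phi(2\epsilon)<\Phi(2\epsilon).$$

For part 2, take $a=8X$. Both specialists are exact, because $\mathbb Eh(wa)\ge h(0)=0$ and $X_2\ge0$. Also $R^*\le R(e_2)=\mathbb Eh(a)\le\mathbb Ea^2/8\le\delta$, so (2) holds. Finally, $h(w_0a)\ge\lambda X$ with $\lambda=8w_0h'(0)\in[1,4]$. Thus $\Phi(X)\le\Phi(\lambda X)\le F(w_0)$. ∎

Ties among minimizers matter here only when $\Phi(2\epsilon)=0$. If $\Phi(2\epsilon)>0$ and (2) fails, then $F$ is strictly increasing beyond $w_0$, and *every* minimizer has $R\ge\epsilon$.

For the upper bounds, call a polynomial $P$ *$\rho$-steep* if:

- $P$ and its first four derivatives are nonnegative on $[-1,\infty)$;
- $P(0)$, $P'(0)$ and $P'''(0)$ are at most $1$;
- $P'(\rho)\ge1/\rho$.

**Lemma A.4.** *If the diagonal of $q$ is $\rho$-steep, then $\phi_q$ has the three properties of Definition 3.1, even for variables in $[-1,\infty)$. For such variables,*
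$$\mathbb E[X^+]\le1\ \text{ and }\ \mathbb EY>(\mathbb EX)^++13\rho\quad\Longrightarrow\quad\Phi(X)<\Phi(Y).\tag{3}$$

*Proof.* Stopping is immediate from the formula for $\phi_q$. On $[0,\infty)\times[0,1]$, write $H=B+C$, where $B$ consists of the first three terms of (1). Convexity of $P'$ gives
$$B_n=-P'(m-n)+P'(-n)+mP''(-n)\le0.$$
Also $B_m+B_n=mP''(-n)\ge0$, $C_n=-2m^2(1-n)\le0$ and $C_m\ge3m^2$. Hence
$$H_n\le0\le H_m+H_n.\tag{4}$$
In particular $H_m\ge0$, so $\Phi$ is monotone.

Next we show that $H$ is convex. Put $d_1=P''(m-n)-P''(-n)$ and $d_0=mP'''(-n)$. Convexity of $P''$ gives $d_1\ge d_0$, and $0\le P'''(-n)\le1$ gives $0\le d_0\le m$. In direction $(u,v)$, the Hessian form of $B$ is
$$P''(-n)u^2+d_1(u-v)^2-d_0v^2\ \ge\ -2d_0|uv|\ \ge\ -u^2-m^2v^2 .$$
The Hessian form of $C$ is
$$\big(16+2(1-n)^2+6m\big)u^2-8(1-n)muv+2m^2v^2\ \ge\ 2u^2+m^2v^2,$$
where we used $8(1-n)muv\le16(1-n)^2u^2+m^2v^2$. The sum is nonnegative.

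Let $Z=\lambda X+(1-\lambda)Y$. The pair $(\mathbb E[Z^+],\mathbb E[Z^-])$ is the same convex combination of the pairs for $X$ and $Y$, minus a nonnegative multiple of $(1,1)$. So (4) and convexity of $H$ show that $\Phi$ is convex.

For (3), put $\mu=(\mathbb EX)^+$ and $\nu=\mathbb EY$. Formula (1) gives $\Phi(X)\le P(\mu)+10$. By (4),
$$\Phi(Y)\ge H(\nu,0)\ge P(\nu)-1-\nu+9\nu^2\ge P(\nu)-2.$$
Finally, $P(\nu)-P(\mu)\ge P'(\rho)(\nu-\mu-\rho)>12$. ∎

**Lemma A.5.** *Let $b$ be large. The diagonal of the product loss is $\rho$-steep for $\rho=8\log b/b$. The polynomial of Section 3.3 is $\rho$-steep for*
$$\rho=\frac{324\log^2b}{r^2\sqrt N}=O\big(b^{-1/2}r^{-3/2}\log^2b\big).$$
*It is the diagonal of a multi-affine $q$ with $|q|\le16\cdot36^r$ on $[-1,1]^b$.*

*Proof.* For $P(\mu)=b^{-3}(1+\mu)^b$, the first two conditions are clear. Also $P'(\rho)\ge b^{-2}e^{\rho(b-1)/2}\ge b\ge1/\rho$.

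For the second polynomial, $P^{(4)}$ is a square. It is at most $1$ on $[-1,0]$, where $M\in[-1,0]$. Integrating gives the first two conditions. The stated order of $\rho$ follows from $N\ge b/(12r)$.

Write $N=2j+1$. Then $M(0)=0$ and
$$M'(\mu)=N\binom{2j}{j}4^{-j}(1-\mu^2)^j\ge\sqrt N/4\qquad(0\le\mu\le N^{-1/2}).$$
Put $\kappa=(9\log b/r)^2\le1/4$, so that $\rho=4\kappa/\sqrt N\le N^{-1/2}$. On $[\rho/2,\rho]$ we have $2M\ge\kappa$. Moreover $T_r(1+\kappa)\ge\frac12(1+\sqrt\kappa)^r\ge\frac12b^{9/2}$. Thus
$$P'(\rho)\ge\int_{\rho/2}^{\rho}\frac{(\rho-y)^2}{2}P^{(4)}(y)\,dy\ge\frac{\rho^3b^9}{192}\ge\frac1\rho,$$
where the last step uses $\rho\ge324/b^2$.

To construct $q$, give the signs in the definition of $M$ separate means $x_1,\dots,x_N$. This yields a multi-affine function with diagonal $M$, bounded by $1$ on the cube. Products over disjoint blocks of variables do the same for powers of $M$.

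All roots of $T_r(1+2y)^2$ are negative. Its coefficients are therefore nonnegative, and they sum to $T_r(3)^2\le36^r$. So $P^{(4)}$ is the diagonal of a multi-affine function of $2rN$ variables bounded by $36^r$.

If a multi-affine $\tilde q$ has diagonal $Q$, then
$$(1+x_0)\int_0^1\tilde q\big(\tau(1+x_1)-1,\ \tau(1+x_2)-1,\dots\big)\,d\tau$$
is multi-affine with diagonal $\int_{-1}^\mu Q$. This operation adds one variable and at most doubles the bound. Applying it four times gives $q$. ∎

### A.2 Proof of Theorem 3.2

**Step 1: Upper bounds.** Every batch loss has error at most $1$, which settles the first row and all bounded $b$. For $\phi_{\rm mean}$, the inequalities of Jensen and Cauchy–Schwarz give
$$(\mathbb EX)^+\le\Phi(X)\le(\mathbb EX)^++\sqrt{\mathbb EX^2/b}.\tag{5}$$
Hence $R(\hat\theta)\le J_\phi(\hat\theta)\le J_\phi(\theta^*)\le R^*+b^{-1/2}$.

Now let $q$ have a $\rho$-steep diagonal. If $R(\hat\theta)>R^*+13\rho$, apply (3) to each task at $\theta^*$ and the worst task at $\hat\theta$. This gives $J_\phi(\theta^*)<J_\phi(\hat\theta)$, a contradiction. Thus $\operatorname{err}(\phi_q)\le13\rho$. Lemma A.5, with $r=\lfloor b/4\rfloor$, gives the last two rows.

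**Step 2: Normalization.** Suppose every minimizer has $R<\epsilon$ on every instance with two tasks, two parameters and $R^*=0$. We bound $\epsilon$ from below, and may assume $\epsilon\le1/512$. Lemma A.3 with $X=0$ shows that $\Phi(2\epsilon)>0$.

Define $\psi(x)=\phi(x/16)/\Phi(2\epsilon)$, with expectation $\Psi$, and put $\rho=32\epsilon\le1/16$. The loss $\psi$ is admissible, and it is convex or nonnegative whenever $\phi$ is. By Lemma A.3,
$$\Psi(\rho)=1,\qquad\Psi(X)<1\ \text{ whenever }|X|\le1\text{ and }\mathbb EX\le0.\tag{6}$$
For AMA, $\Psi(X)=\mathbb E[X^+]/\rho$, and a uniform sign violates (6). This proves the first row.

**Step 3: Convex losses.** Let $\xi$ be uniform on $\{\pm1\}^b$, and let $S$ be the event $\sum_j\xi_j>0$. Since $\psi\ge0=\psi(0)$, Jensen's inequality gives
$$1>\mathbb E\psi(\xi)\ge\mathbb E\psi(\mathbf 1_S\,\xi)\ge\Psi(\gamma),\qquad\gamma=\frac{\mathbb E|\sum_j\xi_j|}{2b}\ge\frac1{4\sqrt b}.$$
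The last inequality is Khintchine's. Monotonicity and (6) force $\rho>\gamma$.

**Step 4: Growth on constants.** For $0<y\le1/2$, let $g(p)$ be the value of $\Psi$ at the variable equal to $-1$ with probability $p$ and to $y$ otherwise. Then $g(0)=\Psi(y)$, and (6) gives $0\le g\le1$ on $[y,1]$. Lemma A.1(2), transferred to this interval, yields
$$\Psi(y)\le\Big(\frac{1+\sqrt y}{1-\sqrt y}\Big)^b\le e^{3b\sqrt y}.\tag{7}$$
If $\psi\ge0$, then $g(y)\ge(1-y)^bg(0)$, and so
$$\Psi(y)\le e^{2by}.\tag{8}$$

**Step 5: A second scale.** Put $t=\sqrt\rho\le1/4$. For $|\mu|\le t$, let $X_\mu$ take the values $\pm t$ and have mean $\mu$. Then $f(\mu)=\Psi(X_\mu)$ is a polynomial of degree at most $b$, nonnegative on $[-t,t]$. Lemma A.2 and (6) give
$$f\le t\ \text{ on }[-t,0],\qquad f(\rho)\ge1.\tag{9}$$
The variable $X_\mu$ is the average of the constant $2\mu$ and of $2(X_\mu-\mu)$, which is centered and bounded by $1$. Hence
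$$f(\mu)\le\max\{1,\Psi(2\mu)\}\qquad(0\le\mu\le t).\tag{10}$$

**Step 6: Nonnegative losses.** We have $f(\mu)=\sum_{\xi\in\{\pm1\}^b}\psi(t\xi)\pi_\mu(\xi)$, where $\pi_\mu(\xi)=\prod_j\frac{1+\xi_j\mu/t}{2}$. Since $(1\pm t)^2\le(1+2t^2)(1\pm2t)$, these probabilities satisfy $\pi_\rho^2\le(1+2\rho)^b\pi_0\pi_{2\rho}$. Cauchy–Schwarz and (8)–(10) now give
$$1\le f(\rho)^2\le e^{2b\rho}f(0)f(2\rho)\le\sqrt\rho\,e^{10b\rho}.$$
Therefore $\log(1/\rho)\le20b\rho$.

**Step 7: General losses.** By (7), (9) and (10), we have $|f(x)|\le e^{5b\sqrt{|x|}}$ on $[-t,t]$. We extend this bound to complex arguments. The function
$$U(w)=\log|f(w)|-b\,G(w/t)$$
is subharmonic in the upper half-plane. By Lemma A.1(2), it is at most $5b\sqrt t$ everywhere. Thus $U(x)\le5b\sqrt{|x|}$ for every real $x$, whether or not $|x|\le t$.

The function $V(w)=\sqrt2\operatorname{Re}\sqrt{-iw}$ is harmonic and nonnegative in the upper half-plane, with boundary values $\sqrt{|x|}$. So $U-5bV$ is subharmonic, bounded above, and nonpositive on the real line. By the Phragmén–Lindelöf principle, it is nonpositive throughout the half-plane. Since $f$ has real coefficients, we obtain
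$$\log|f(w)|\le b|w|/t+5b\sqrt{2|w|}\qquad(w\in\mathbb C).$$

On the circle $|w|=3\rho=3t^2$, the right side is at most $16bt$. Apply Lemma A.1(3) with $\lambda=3\rho\le t$ and $x=\rho$, for which $\omega=2/3$. By (9),
$$0\le\log f(\rho)\le\tfrac13\log t+\tfrac23\cdot16bt .$$
Therefore $\log(1/t)\le32bt$.

**Step 8: Solving the inequalities.** If $\log(1/x)\le Cbx$ with $C\ge1$, then $x\ge\log b/(2Cb)$. This is immediate when $x\le b^{-1/2}$, and otherwise it follows from $\sqrt b\ge\log b$. So Step 6 gives $\rho=\Omega(\log b/b)$, and Step 7 gives $\rho=t^2=\Omega((\log b/b)^2)$. Since $\epsilon=\rho/32$, the proof is complete. ∎

### A.3 Additional Results

**Proof of Theorem 3.3.** For (a), use Step 2 above. It shows that $K$ is finite and $|\psi|\le K$. Put $r=\log(2K)\ge\log2$. If $r\ge b$, the claim follows from Theorem 3.2. Otherwise let $\lambda=\sqrt{r/b}<1$.

Let $g(\mu)$ be the value of $\Psi$ at a sign with mean $\mu$. Expanding the expectation gives, for complex $w$,
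$$|g(w)|\le K\Big(\frac{|1+w|+|1-w|}{2}\Big)^b\le K(1+|w|^2)^{b/2}.$$
So $\log|g|\le2r$ on $|w|=\lambda$. By (6) and Lemma A.2, $|g|\le1$ on $[-1,0]$ and $g(2\rho)\ge\Psi(2\rho)\ge2$. Either $2\rho\ge\lambda$, or Lemma A.1(3) gives
$$\log2\le\tfrac4\pi\sqrt{2\rho/\lambda}\cdot2r .$$
In both cases $\rho=\Omega(\lambda/r^2)=\Omega(b^{-1/2}r^{-3/2})$.

For (b), take $\rho$ from Lemma A.5 and $\epsilon=14\rho$. Step 1 gives $\operatorname{err}(\phi_q)<\epsilon$. On the cube, a multi-affine function satisfies $|\partial_jq|\le\max|q|$. Hence $|\phi_q|\le16(b+2)36^r+10$. Also $\Phi(2\epsilon)\ge9(2\epsilon)^2\ge b^{-4}$ by (1). As $r\ge\log b$, we get $\log K=O(r)$. ∎

**Proof of Theorem 3.4.** We begin with the lower bounds. Set $p=1/2$ for AMA, $p=1/(2b)$ for nonnegative losses, and $p=1/(2b^2)$ in general. Put $y=\sqrt{\delta p/8}$. Let $Z_n$ equal $-y(1-p)/p$ with probability $n$ and $y$ otherwise. Then
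$$\mathbb EZ_p=0,\qquad\mathbb EZ_p^2\le y^2/p=\delta/8,\qquad|Z_p|\le y/p\le1/16 .$$

In each case, the polynomial $g(n)=\Phi(Z_n)$ satisfies $g(p)\ge g(0)/2$:

- For AMA, $g(n)=(1-n)y$.
- For nonnegative losses, $g(p)\ge(1-p)^bg(0)$.
- In general, monotonicity gives $0\le g\le g(0)$ on $[0,1]$, so $|g'|\le b^2g(0)$ by Lemma A.1(1).

Thus $\Phi(Z_p)\ge\Phi(y)/2\ge\Phi(y/2)$. Lemma A.3(2) with $\epsilon=y/4$ now forces $W(\phi,\delta)\ge y/4$. This proves all the lower bounds, since convex admissible losses are nonnegative.

For the upper bounds, note that $\ell$ is $1$-Lipschitz and $\ell''\ge1/6$ on $[-1,1]$. First-order optimality of an exact specialist gives
$$\delta\ge\mathbb EX_i(\theta^*)\ge\tfrac1{12}\mathbb E\langle\theta^*-\theta_i,z\rangle^2\ge\tfrac1{12}\mathbb EX_i(\theta^*)^2 .$$
So (5) gives $W(\phi_{\rm mean},\delta)\le\delta+\sqrt{12\delta/b}$. The same bound with $b=1$ applies to AMA.

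For the general class, we may assume $b$ is large. Take the Chebyshev loss with $r=\lfloor b/4\rfloor$, so that $\rho=O((\log b/b)^2)$ and $\rho\le1/12$. Apply it to $Y=\max\{X/s,-1\}$, where $s=\sqrt{\delta/\rho}$. This map is convex, nondecreasing and sign-preserving, so the resulting loss is admissible by Lemma A.4.

We have $X/s\le Y\le X/s+X^2/(4s^2)$. At $\theta^*$, every task therefore satisfies
$$\mathbb E[Y^+]\le\sqrt{12\rho}\le1,\qquad\mathbb EY\le\delta/s+3\rho .$$
By (3), every task at a minimizer has $\mathbb EY\le\delta/s+16\rho$. Hence $R(\hat\theta)\le\delta+16\sqrt{\delta\rho}$. In all three upper bounds, the term $\delta$ is absorbed because $\delta\le\sqrt\delta/b$. ∎

**Proof of Example 1.** On a prompt with true margin $c$, the first response is preferred with probability $\sigma(c)=1/(1+e^{-c})$. The mean loss is minimized at margin $c$, so the specialists are exact. Since $\ell''\le1/4$, the mean excess loss at margin $u$ is at most $(u-c)^2/8$. Thus $R(0,0)\le s^2/8+s^2/32\le s^2/6$.

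The mean clipped excess loss is $C(c,u)=\sigma(c)(\ell(u)-\ell(c))$ for $u\le c$, and $C(c,u)=C(-c,-u)$ for $u\ge c$. The larger of AMA's terms for tasks 1 and 2 is
$$(1-s^2)\max\{C(s,u),C(-s,u)\}+s^2C(\tfrac12,v).$$
Its unique minimizer is $(0,\frac12)$, where its value is at least $\frac34\cdot\frac12\cdot\frac s3=\frac s8$. At that point, the term for task 3 is $\frac s4(\ell(-\frac12)-\ell(0))<\frac s8$. So $(0,\frac12)$ is the unique minimizer of AMA's objective. Its mean excess loss on task 3 is $\frac s2\log\cosh\frac14\ge\frac s{70}$. ∎
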